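# How Much of In-context Learning Is Gradient Descent on a Dual Model? Exact Limits for Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is often explained through a dual model, which is trained on the demonstrations and then tested on the query. For softmax attention, the known exact equivalences put the query's normalizer into the training step, so each query has its own trained model. We determine how well attention can be reproduced by a dual model that is trained once, before the query arrives. We allow any feature map, any loss and any number of gradient steps, with training features that each combine up to $r$ of the $N$ demonstrations.

First, for arbitrary attention weights and independent demonstrations with values in the unit ball, one gradient step reaches squared error at most $2^{-r}$, up to arbitrarily small slack. Second, no other training does asymptotically better when different queries attend to different demonstrations. For Gaussian keys in any dimension $d\gg\log N$ and random sign values, the optimal error converges to

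$$(1-\alpha)\int_0^1\Big(1-\frac1{y^\alpha+(1-y)^\alpha}\Big)^r dy,$$

where $\alpha<1$ is the temperature relative to its critical value. Thus the best ordinary dual model ($r=1$) explains exactly half of the variance of sharp attention. The same error is optimal for fully trained two-layer networks of width $N^\gamma$ with $r<\gamma<r+1$. Finally, for accuracy $\epsilon$ on every prompt and query, $r=\Theta(\sqrt{N\log(1/\epsilon)})$ is necessary and sufficient.

## 1 Introduction

A pre-trained Transformer can solve a new task from examples placed in its prompt, with its weights held fixed (Brown et al., 2020). One of the main explanations of this ability is that the forward pass carries out gradient descent on those examples.

For linear attention this explanation is exact. The layer's output is the prediction of a linear model after a gradient update (Irie et al., 2022; Dai et al., 2023), and suitable weights make that update a step of least squares regression (von Oswald et al., 2023).

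Ren and Liu (2024) asked whether the connection survives for softmax attention with arbitrary weights and tokens. They introduced the dual model $f(q)=W\phi(q)$, where $\phi$ is a feature map of the exponential kernel. They showed that one gradient step on the representation loss

$$\mathcal L(W)=-\frac1{\eta D}\sum_{i=1}^N v_i^\top W\phi(k_i) \tag{1}$$

reproduces the attention output. Here $k_i,v_i$ are the keys and values of the demonstrations, and $\eta$ is the learning rate. They then drew on contrastive learning to modify this loss with regularization, augmentations and negative samples.

The number $D$ in (1) is the softmax normalizer $\sum_j e^{k_j^\top q}$, which depends on the test input. The identity is correct for each query, but two queries generally give two different trained models. Learning in the usual sense produces one model for all test inputs. This leads to our question: *How much of softmax attention can be reproduced by a dual model trained before it sees the query, if the features, the loss and the training procedure are all chosen optimally?*

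We answer this question in terms of the Hoeffding decomposition of the attention output. First, we bound the tail of this decomposition independently of the query and key weights, the dimension and the prompt length. This gives a one-step dual model. Then we show that it is optimal whenever queries rarely share their most attended demonstrations. For Gaussian keys we compute the optimal error in closed form and extend the lower bound to networks that learn their features. Finally, we determine the cost of being accurate on every prompt.

## 2 Preliminaries

### 2.1 In-context Learning with One Attention Layer

A prompt is a sequence $S=(x_1,\dots,x_N)$ of demonstration tokens, with keys $k_i=W_Kx_i\in\mathbb R^d$ and values $v_i=W_Vx_i\in\mathbb R^{d_o}$. On a query $q\in\mathbb R^d$, the layer outputs

$$h(S,q)=\sum_{i=1}^N w_iv_i,\qquad w_i=\frac{e^{s_i}}{D},\qquad D=\sum_{j=1}^N e^{s_j}. \tag{2}$$

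The usual score is $s_i=\beta k_i^\top q$. Unless stated otherwise, $s_i$ may be any measurable real function of $(i,x_i,q)$, which covers positional encodings.

A *task* is a distribution under which $x_1,\dots,x_N,q$ are independent and $|v_i|\le\rho$. The tokens need not be identically distributed. We write $|\cdot|$ for the Euclidean norm, $\|f\|^2=\mathbb E|f(S,q)|^2$, and $x_T=(x_i)_{i\in T}$. Logarithms are natural.

### 2.2 Dual Models Trained Before the Query

Let $f(q)=W\phi(q)$, where $\phi$ maps into any Hilbert space. For each $T\subseteq[N]$ with $|T|\le r$, the learner forms up to $m$ training features $\psi_{T,l}(x_T)$. Suppose its loss depends on $W$ only through the outputs $W\psi_{T,l}$ and the Frobenius norm of $W$. Then every gradient is a combination of $W$ and matrices $c\,\psi_{T,l}^\top$. After any number of steps, with any step sizes and momentum, the predictor has the following form.

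**Definition 2.1.** A *dual model of order $r$ and multiplicity $m$* is a predictor

$$\hat f(S,q)=\sum_{|T|\le r}\sum_{l=1}^m c_{T,l}(S)\,\kappa_{T,l}(x_T,q), \tag{3}$$

where the real functions $\kappa_{T,l}$ and the $\mathbb R^{d_o}$-valued functions $c_{T,l}$ are measurable and otherwise arbitrary.

For the trained model above, $\kappa_{T,l}=\langle\psi_{T,l}(x_T),\phi(q)\rangle$, and the coordinates of the initial predictor count among the terms with $T=\emptyset$. The coefficients may depend on the whole prompt and have no norm constraint. The features may be designed with full knowledge of the weights and the task.

Every kernel machine trained on the demonstrations, or on augmentations of single demonstrations, has order one. Higher order arises when an anchor is encoded jointly with other tokens, as in hard negative mixing (Kalantidis et al., 2020).

### 2.3 The Hoeffding Decomposition

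For each $q$, there is a unique decomposition $h=\sum_T h_T(x_T,q)$ in which $h_T$ has mean zero in each $x_i$, $i\in T$ (Hoeffding, 1948). Its terms are orthogonal. We define

$$\mathcal R_r=\sum_{|T|>r}\|h_T\|^2 .$$

This is the least squared error of a sum of functions that each see the query and at most $r$ tokens. It is not automatically a lower bound for (3), because the coefficients there see all $N$ tokens.

## 3 Measuring the Gap Between ICL and Gradient Descent

This section addresses two questions: (i) *How accurate can one gradient step be?* (ii) *Can a better loss, longer training or learned features improve on it?*

### 3.1 The Error of One Gradient Step

**Theorem 3.1.** *For all scores, all tasks and all $r\ge0$,*

$$\mathcal R_r\le\rho^2\,2^{-r}.$$

*For every $\epsilon>0$, there are a finite-dimensional feature map $\phi$ and training features $\psi_{T,l}$ such that one gradient step from $W=0$ on*

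$$\mathcal L(W)=-\frac1\eta\sum_{|T|\le r}\sum_{l=1}^{d_o}\mathbf e_l^\top W\psi_{T,l}(x_T) \tag{4}$$

*gives $\|h-\hat f\|^2\le\mathcal R_r+\epsilon$.*

Appendix A gives the proof. The loss (4) does not involve the query. The bound also holds if the query attends to itself with a value of norm at most $\rho$, since for fixed $q$ this adds one deterministic token.

**The Order-One Loss:** Suppose that each value is centered and independent of its key, and that the scores read only keys. Then the order-one part of $h$ is

$$\sum_i v_i\,\kappa_i(k_i,q),\qquad \kappa_i(k_i,q)=\mathbb E\Big[\frac{e^{s_i}}{e^{s_i}+\sum_{j\ne i}e^{s_j}}\,\Big|\,k_i,q\Big]. \tag{5}$$

So the loss can keep the form (1), with the exponential kernel replaced by a saturating one and the factor $1/D$ removed.

**Extension to One Transformer Layer:** Take any number of heads, with value bounds satisfying $\sum_a\rho_a^2\le\rho^2$. Follow their concatenation by any map that is $\Lambda$-Lipschitz for each query, such as a residual connection and a feed-forward network. Then Theorem 3.1 holds for the whole layer with the bound $2\Lambda^2\rho^2/(r+1)$ (Appendix A).

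### 3.2 The Optimality of One Gradient Step

A lower bound needs some diversity among the queries. With only one possible query, for example, a coefficient in (3) could store the answer. We measure diversity as follows.

Fix an integer $B\ge2$ with $K=\lceil B\log B\rceil\le NB$. Draw $B$ independent prompts, giving a *pool* of $B$ tokens at each position. For a query $q$, sample $K$ pool tokens without replacement, with probabilities proportional to their exponentiated scores. Let $J(q)\subseteq[N]$ be the set of their positions. For two independent queries that sample independently from the same pool, put

$$\chi_r=\Pr\big(|J(q)\cap J(q')|>r\big).$$

**Theorem 3.2.** *For all scores and all tasks, every dual model of order $r$ and multiplicity $m$ satisfies*

$$\|h-\hat f\|\ \ge\ \sqrt{\mathcal R_r}-\frac{3\rho}{\sqrt B}-\rho\big(m(NB+1)^r\chi_r\big)^{1/4}.$$

Appendix B gives the proof. If the two sets are independent and exchangeable, then $\chi_r\le(K^2/N)^{r+1}$, and the last term is $O_{B,r}(\rho(m/N)^{1/4})$.

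More generally, suppose $mN^r\chi_r\to0$ for each fixed $B$. Then the one-step model is asymptotically optimal among all dual models of that order and multiplicity. Nothing is assumed about the form of the weights or the relation between keys and values.

### 3.3 The Exact Error for Gaussian Keys

In the *Gaussian recall task*, the keys are independent $\mathcal N(0,I_d)$ vectors and the values are independent uniform signs. The query is uniform on the unit sphere, and $s_i=\beta k_i^\top q$. We take

$$N\to\infty,\qquad \frac d{\log N}\to\infty,\qquad \frac{\sqrt{2\log N}}\beta\to\alpha\in[0,\infty]. \tag{6}$$

Define

$$\mathcal E_r(\alpha)=(1-\alpha)\int_0^1\Big(1-\frac1{y^\alpha+(1-y)^\alpha}\Big)^r dy\qquad(0\le\alpha<1),$$

and $\mathcal E_r(\alpha)=0$ for $\alpha\ge1$.

**Theorem 3.3.** *Fix $r\ge0$ and let $1\le m\le N^{O(1)}$. Under (6), $\|h\|^2\to\mathcal E_0(\alpha)$ and*

$$\inf_{\hat f}\|h-\hat f\|^2\longrightarrow\mathcal E_r(\alpha),$$

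*where the infimum is over all dual models of order $r$ and multiplicity $m$. The one-step model of Theorem 3.1 attains this limit.*

Appendix C gives the proof. We discuss several consequences.

**Sharp Attention:** At $\alpha=0$, attention returns the label of the best matching key, and $\mathcal E_r(0)=2^{-r}$. Hence the bound in Theorem 3.1 is optimal for every $r$. The best order-one model explains exactly half of the variance.

**Dependence on Temperature:** The unexplained fraction $\mathcal E_1/\mathcal E_0$ is positive for every $\alpha<1$. It is about $0.25$ at $\alpha=1/2$ and tends to zero as $\alpha\uparrow1$. For $\alpha\ge1$, attention is spread over many tokens and the random values average out.

**A Separation Between Learners:** At $\alpha=0$, take the label of the best matching key as the regression target. Attention has vanishing risk, while every order-one model has risk at least $1/2-o(1)$. This remains true if the dual model also trains on polynomially many independent labeled queries. Conditionally on those queries, their features are terms with $T=\emptyset$.

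**The Dimension Condition:** The condition $d\gg\log N$ cannot be dropped. If $d=O(\log N)$, polynomials of degree $A\log N$ form a space of dimension $N^{O(1)}$. By Lemma C.1, they give an order-zero model with error at most $8/\sqrt A$, for any constant $A\ge1$.

One could hope to escape Theorem 3.3 by learning the features from the whole prompt. We therefore also consider *two-layer networks of width $M$*,

$$G(S,q)=\sum_{l=1}^M\sigma_l(U_lq),\qquad U_l\in\mathbb R^{p\times d}.$$

Both $U_l$ and $\sigma_l$ may depend on $S$ in any measurable way, provided each unit is square integrable in $q$. Ordinary neurons have $p=1$ and gated neurons have $p=2$.

**Theorem 3.4.** *Fix $r\ge0$ and $\delta>0$, and let $p=o(\log N)$. Under (6), all networks of width $M\le N^{r+1-\delta}$ satisfy*

$$\|h-G\|^2\ge\mathcal E_r(\alpha)-o(1).$$

*Conversely, $N^r(\log N)^{O(r)}$ units of the form $c\,e^{z^\top q}$ attain error $\mathcal E_r(\alpha)+o(1)$, with each $z$ a linear combination of at most $r$ keys.*

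Appendix D gives the proof. At width $N^\gamma$ with $\gamma>0$ not an integer, the optimal error therefore tends to $\mathcal E_{\lfloor\gamma\rfloor}(\alpha)$. For sharp attention, each halving of the error costs a factor $N^{1+o(1)}$ in width, however the network is trained.

### 3.4 Accuracy on Every Prompt

The features in Theorem 3.1 depend on the task. The identity of Ren and Liu holds for all inputs, so we also ask for a dual model with a guarantee on all inputs.

**Theorem 3.5.** *Let $N$ be sufficiently large and $2^{-N/2}\le\epsilon\le1/10$.*

1. *For all scores, some dual model of order $O(\sqrt{N\log(1/\epsilon)})$ and multiplicity $N$ satisfies $|h-\hat f|\le\epsilon\max_i|v_i|$ on every prompt and query.*
2. *There is a dot-product head with $d\le N^2$, values $\pm1$ and scores of size $O(\log(N/\epsilon))$ for which this guarantee, with multiplicity $N^{O(1)}$, requires order $\Omega(\sqrt{N\log(1/\epsilon)})$.*

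Appendix E derives this from known results on the approximate degree of OR and on pattern matrices.

## 4 Consequences for Attention Modification

We now revisit the ingredients of representation learning, viewed as ways to train a dual model before the query arrives. The comparisons refer to the Gaussian recall task.

**Changing the Loss:** Weight decay, ridge regression and the delta rule (Schlag et al., 2021) change only the coefficients in (3). None improves on $\mathcal E_1(\alpha)$, even with infinitely many features. The optimum is the single update (5). Its kernel is an average of shifted sigmoids, which relates it to sigmoid attention (Ramapuram et al., 2025).

**Adding Augmentations:** Augmenting single demonstrations changes the features and the multiplicity. Polynomially many augmentations leave the optimal error unchanged.

**Adding Negative Samples:** Negatives that enter only through the loss leave the order equal to one. They help when they are encoded jointly with the anchor. For sharp attention, each additional jointly encoded token halves the optimal error.

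**Keeping the Normalizer:** A dual model can learn $D$ as an extra output, using the constant label $1$. Dividing by this output recovers attention exactly (Katharopoulos et al., 2020). Our theorems measure the cost of replacing this division by further training of a model with a linear readout.

## 5 Related Work

The closest work is that of Ren and Liu (2024), whose dual model and question we adopt. The functional gradient descent of Cheng et al. (2024) also treats the softmax normalizer as a query-dependent factor, and the weight updates of Dherin et al. (2025) depend on the query as well. Chen et al. (2026) rule out an exact finite-dimensional factorization into a context part and a query part. Opazo (2026) proves exponential feature-rank bounds for nonnegative kernel attention, and Sui et al. (2026) study the approximation rank of a given attention matrix. Those results concern finite rank. Theorems 3.2 and 3.3 apply to infinite-dimensional features and identify the optimal error. Boursier and Boyer (2025) and Bohbot et al. (2025) study the convergence of attention to its infinite-prompt limit.

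Dimension arguments against kernel methods are well established (Warmuth and Vishwanathan, 2005; Kamath et al., 2020). In our setting, the target and the learner's function space are generated by the same tokens. We separate them with a pool, an idea adapted from the pattern matrices of Sherstov (2011). First-order projections of nearest-neighbor rules are familiar from the analysis of bagging (Biau et al., 2010; Wager and Athey, 2018). What we add is their optimality against arbitrary prompt-dependent coefficients, together with the error at all orders and temperatures.

Safran et al. (2024) prove width lower bounds for approximating the maximum at inverse-polynomial accuracy, assuming exponentially bounded weights. Ghorbani et al. (2021) find a staircase in powers of the input dimension for linearized networks. Theorem 3.4 gives a staircase in powers of the prompt length for networks with unrestricted weights. Its use of the low rank of ridge polynomials follows the partial derivative method (Nisan and Wigderson, 1997).

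Our proofs also use the hazard martingale of survival analysis (see Efron and Johnstone, 1990) and the Poisson limit of the random energy model (Derrida, 1981; Ruelle, 1987). Lucibello and Mézard (2024) applied that model to exponential associative memories. The passage from gradient bounds to Hermite concentration follows Klivans et al. (2008).

## 6 Conclusion and Limitations

We have determined how much of softmax attention a dual model can learn before it sees the query. Under a diversity condition on the queries, one gradient step with the right kernel is optimal. For sharp attention on random keys, it recovers half of the variance, and each further order of interaction recovers half of what remains.

The analysis has three limitations:

1. The lower bounds concern output values and linear readouts. They do not apply when only the sign or direction of one head's output matters, since the normalizer then cancels.
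2. The average-case results assume independent tokens, and the closed formula assumes Gaussian keys.
3. We treat one layer, and we make no claim that the optimal features are efficient to compute.

## A Details of Theorem 3.1

**Clocks.** Fix $q$. Give token $i$ a clock that rings at time $\tau_i=E_ie^{-s_i}$, where the $E_i$ are independent standard exponential variables. Let $\tau_*=\min_i\tau_i$, and let $F$ be the value of the token that rings first. Given $S$, token $i$ rings first with probability $w_i$. Hence $h=\mathbb E[F\mid S]$.

The pairs $(\tau_i,v_i)$ are independent. Write $\lambda_i(dt,dv)$ for their laws, and put

$$P_i(t)=\Pr(\tau_i>t),\qquad P=\prod_iP_i,\qquad u(t)=\mathbb E[F\mid\tau_*>t].$$

Each $P_i$ is positive and continuous, and $|u|\le\rho$. Differentiating the identity $P(a)u(a)=\sum_i\int_{t>a}v\,(P/P_i)\,d\lambda_i$ gives

$$du(t)=-\sum_i\int_v(v-u(t))\,\frac{\lambda_i(dt,dv)}{P_i(t)}. \tag{7}$$

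**A martingale representation.** Define the compensated measures

$$M_i(dt,dv)=\delta_{(\tau_i,v_i)}(dt,dv)-\mathbf 1[\tau_i\ge t]\frac{\lambda_i(dt,dv)}{P_i(t)}.$$

They have continuous compensators and no common jumps. Let $G_i(t,v)$ be bounded predictable integrands, with $G_i$ depending only on the other clocks. The martingale isometry (Jacod and Shiryaev, 2003, Theorem II.1.33) gives

$$\mathbb E\Big|\sum_i\int G_i\,dM_i\Big|^2=\sum_i\int\mathbb E|G_i(t,v)|^2\,d\lambda_i. \tag{8}$$

For every $a\ge0$,

$$\mathbf 1[\tau_*>a]\,(F-u(a))=\sum_i\int_{t>a}(v-u(t))\prod_{j\ne i}\mathbf 1[\tau_j\ge t]\,dM_i. \tag{9}$$

Indeed, both sides vanish if $\tau_*\le a$. Otherwise the point masses contribute $F-u(\tau_*)$, and by (7) the compensators contribute $u(\tau_*)-u(a)$.

Define the measure $\mu(dt)=\sum_i\prod_{j\ne i}P_j(t)\int_v|v-u(t)|^2\lambda_i(dt,dv)$. By (8) and (9),

$$\mu((a,\infty))=P(a)\,\mathbb E\big[|F-u(a)|^2\mid\tau_*>a\big]\le\rho^2P(a). \tag{10}$$

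**Truncation.** The cases $r=0$ and $r\ge N$ are immediate, so assume $1\le r<N$. Write $\mathbf 1[\tau_j\ge t]=P_j(t)+\xi_j(t)$, and expand the product in (9) with $a=0$. Each term with fewer than $r$ factors $\xi_j$ depends on at most $r$ tokens and their clocks. Let $Q$ be the sum of the other terms. Then $h-\mathbb E[Q\mid S]$ is a sum of functions of at most $r$ tokens, so it suffices to bound $\mathbb E|Q|^2$.

For fixed $t$, the $\xi_j$ are independent and centered, with variances $P_j(1-P_j)$. Therefore

$$\mathbb E\Big(\sum_{\substack{J\not\ni i\\|J|\ge r}}\prod_{j\in J}\xi_j\prod_{j\notin J\cup\{i\}}P_j\Big)^2=\Big(\prod_{j\ne i}P_j\Big)\Pr(\text{at least $r$ clocks other than $i$ ring by time }t).$$

Let $\sigma$ be the time of the $r$-th ring in an independent copy of all $N$ tokens and clocks. The last probability is at most $\Pr(\sigma\le t)$. By (8) and (10),

$$\mathbb E|Q|^2\le\int\Pr(\sigma\le t)\,\mu(dt)\le\rho^2\Pr(\sigma<\tau_*).$$

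The event $\sigma<\tau_*$ says that the first $r$ of the $2N$ rings all belong to the copy. Condition on the unordered pair of times at each position. If the first $r$ rings occur at distinct positions, the event has probability $2^{-r}$. Otherwise it has probability zero. Averaging over $q$ proves $\mathcal R_r\le\rho^22^{-r}$.

**The gradient step.** Let $\phi(q)$ list the first $n$ elements of an orthonormal basis of $L^2$ of the query law. Put $\psi_{T,l}(x_T)=\mathbb E_q[(h_T)_l\,\phi(q)]$. One step on (4) gives $\widehat W=\sum_{T,l}\mathbf e_l\psi_{T,l}^\top$. Thus $\widehat W\phi(q)$ is the projection of $\sum_{|T|\le r}h_T$ onto these $n$ functions. Its squared error tends to $\mathcal R_r$ as the basis is exhausted. ∎

**One Transformer layer.** Summing the tail bound gives

$$\sum_T|T|\,\|h_T\|^2=\sum_{r\ge0}\mathcal R_r\le2\rho^2. \tag{11}$$

The left side equals $\frac12\sum_i\mathbb E|h(S,q)-h(S^{(i)},q)|^2$, where $S^{(i)}$ resamples token $i$. This expression adds over concatenated heads, and a $\Lambda$-Lipschitz map multiplies it by at most $\Lambda^2$. The tail of the layer above order $r$ is therefore at most $2\Lambda^2\rho^2/(r+1)$. The gradient step is constructed as before.

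## B Proof of the General Lower Bound

We view a square-integrable function of two independent variables as a Hilbert–Schmidt operator, and write $\|\cdot\|_{(p)}$ for its Schatten norms. Then $\|Z\|_{(2)}$ is the $L^2$ norm. If $q$ is the second variable, then $\|Z\|_{(4)}^4=\mathbb E_{q,q'}\langle Z(\cdot,q),Z(\cdot,q')\rangle^2$.

**Lemma B.1.** *If $G$ has rank at most $M$, then for all $Y$ and $Z$,*

$$|\langle Z,G\rangle|\le M^{1/4}\|Z\|_{(4)}\|G\|_{(2)},\qquad \|Y\|_{(2)}\le\|Y-G\|_{(2)}+\|Y-Z\|_{(2)}+M^{1/4}\|Z\|_{(4)}.$$

*Proof.* Choose an orthogonal projection $P$ of rank at most $M$ with $G=GP$. Hölder's inequality gives $\|ZP\|_{(2)}\le M^{1/4}\|Z\|_{(4)}$. Now use $\langle Z,G\rangle=\langle ZP,G\rangle$ and $Y=(Y-G)(I-P)+(Y-Z)P+ZP$. ∎

### B.1 The Pool

Write the pool as $(x_{i,a})_{i\in[N],a\in[B]}$. For an independent uniform $b\in[B]^N$, the prompt $S_b=(x_{i,b_i})_i$ has the law of $S$. Given the pool, we regard $h$ and $\hat f$ as functions of $(b,q)$, grouping the output coordinate with $b$.

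The features in (3) now range over at most

$$M=m(NB+1)^r$$

functions of $q$. Hence, whatever its coefficients are, a dual model with finite error has rank at most $M$ for almost every pool.

Let $\Pi$ project onto the Hoeffding components of order greater than $r$ in the variable $b$. For $a\in[B]^T$, put

$$\zeta_{T,a}(b)=\prod_{j\in T}\big(\mathbf 1[b_j=a_j]-1/B\big).$$

Consider any $f=\sum_{|T|>r}f_T$, written in its Hoeffding decomposition, with $\langle f_T,h_T\rangle=\|f_T\|^2$. Let $f_{T,a}(q)$ denote $f_T$ evaluated at the pool tokens $(x_{j,a_j})_{j\in T}$, and define

$$Z_f(b,q)=\sum_{|T|>r}\sum_{a\in[B]^T}\zeta_{T,a}(b)\,f_{T,a}(q).$$

This function lies in the range of $\Pi$. When we average over the pool, distinct $f_{T,a}$ are orthogonal. Also $\sum_a\zeta_{T,a}(b)^2=\zeta_{T,b_T}(b)=(1-1/B)^{|T|}$. Averaging over all variables therefore gives

$$\|Z_f\|^2=\langle Z_f,h\rangle=\sum_{|T|>r}(1-1/B)^{|T|}\|f_T\|^2. \tag{12}$$

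### B.2 Proof of Theorem 3.2

Take $f_T=h_T$ in (12). By Cauchy–Schwarz and (11),

$$\|\Pi h\|^2\ge\|Z_f\|^2\ge\mathcal R_r-2\rho^2/B. \tag{13}$$

Fix the pool and $q$, and give all $NB$ tokens clocks as in Appendix A. The first $K$ rings form the sample that defines $J(q)$. Let $F_q(b)$ be the value of the earliest of these $K$ tokens that belongs to $S_b$, or zero if there is none. For fixed clocks, $F_q$ depends only on $(b_j)_{j\in J(q)}$.

Let $\tilde h(b,q)$ be the average of $F_q(b)$ over the clocks. If position $j$ holds $K_j$ of the sampled tokens, then $S_b$ misses all of them with probability $\prod_j(1-K_j/B)\le e^{-K/B}\le1/B$. Outside this event, $F_q(b)$ is the value of the first token to ring in $S_b$. Hence

$$\|h-\tilde h\|\le\rho/\sqrt B. \tag{14}$$

For two queries with independent clocks, $\langle\Pi F_q,\Pi F_{q'}\rangle$ vanishes unless $|J(q)\cap J(q')|>r$. It is always at most $\rho^2$ in absolute value. Jensen's inequality gives

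$$\mathbb E_{\rm pool}\|\Pi\tilde h\|_{(4)}^4\le\rho^4\chi_r. \tag{15}$$

Apply Lemma B.1 with $Y=\Pi h$, $G=\Pi\hat f$ and $Z=\Pi\tilde h$, and take $L^2$ norms over the pool. Using (13)–(15),

$$\sqrt{\mathcal R_r}-\rho\sqrt{2/B}\ \le\ \|h-\hat f\|+\rho/\sqrt B+\rho(M\chi_r)^{1/4}.$$

This proves the theorem. ∎

## C Proof of the Exact Error Formula

Put $\ell=\log N$. For every unit $q$, the variables $g_i=k_i^\top q$ are independent standard Gaussians.

### C.1 The Limit of the Hoeffding Tail

We show that $\mathcal R_r\to\mathcal E_r(\alpha)$. With Theorem 3.1, this gives the upper bound in Theorem 3.3. It also gives the limit of $\|h\|^2=\mathcal R_0$.

For $t\in(0,1]$, form $S'$ by keeping each token with probability $t$ and resampling it otherwise. Since the values are independent signs,

$$\Phi_N(t):=\sum_Tt^{|T|}\|h_T\|^2=\mathbb E[h(S,q)h(S',q)]=\mathbb E\sum_{i\text{ kept}}w_iw_i'.$$

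**The case $0<\alpha<1$.** Choose $a_N$ with $\Pr(g_1>a_N)=1/N$, and put $X_i=e^{\beta(g_i-a_N)}$. Since $a_N/\beta\to\alpha$, the Gaussian tail asymptotic gives

$$N\Pr(X_1>x)\to x^{-\alpha},\qquad N\,\mathbb E[X_1;X_1\le\epsilon]\to\frac\alpha{1-\alpha}\epsilon^{1-\alpha}.$$

By the first limit, the kept, discarded and fresh weights converge to independent Poisson processes. Their intensities are $t$, $1-t$ and $1-t$ times $\alpha x^{-1-\alpha}dx$. By the second limit, their sums and sums of squares converge jointly. Since $\sum_{\rm kept}w_iw_i'\in[0,1]$,

$$\Phi_N(t)\to\Phi(t)=\mathbb E\frac{\sum_{\rm kept}x^2}{DD'}.$$

Here $D$ sums the kept and discarded points, and $D'$ sums the kept and fresh points.

The ratio is unchanged by rescaling the points, so we may take the Laplace exponent of the full intensity to be $u^\alpha$. Write $1/(DD')=\iint e^{-uD-u'D'}du\,du'$. The Mecke formula for Poisson processes gives

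$$\Phi(t)=\iint t\alpha(1-\alpha)(u+u')^{\alpha-2}\,e^{-t(u+u')^\alpha-(1-t)(u^\alpha+u'^\alpha)}\,du\,du'.$$

Substitute $u=zy$ and $u'=z(1-y)$, put $c(y)=y^\alpha+(1-y)^\alpha$, and integrate over $z$:

$$\Phi(t)=(1-\alpha)\int_0^1\frac{t\,dy}{t+(1-t)c(y)}=(1-\alpha)\sum_{j\ge1}t^j\int_0^1\frac1{c(y)}\Big(1-\frac1{c(y)}\Big)^{j-1}dy. \tag{16}$$

**The remaining cases.** For fixed $g$, the sum $\sum_iw_i^2$ is nondecreasing in $\beta$, because $\log\sum_ie^{\beta g_i}$ is convex. Comparing with the case above gives $\Phi_N(1)\to0$ for $\alpha\ge1$, which settles that case.

It also gives $\Phi_N(1)\to1$ for $\alpha=0$, so there $\max_iw_i\to1$ in probability. Up to $o(1)$, $\Phi_N(t)$ is then the probability that the highest score in $S\cup S'$ belongs to a kept token. This tends to $t/(2-t)$, which is (16) at $\alpha=0$.

For $\alpha<1$, the coefficients of $\Phi_N$ are nonnegative and sum to at most one. Convergence on $(0,1]$ therefore gives convergence of every coefficient and of their total. Summing (16) over $j>r$ yields $\mathcal R_r\to\mathcal E_r(\alpha)$.

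### C.2 The Hermite Expansion of Attention

Let $H_a$ be the orthonormal Hermite polynomials. For a multi-index $n$, put $|n|=\sum_jn_j$ and $u_n(q)=\prod_jH_{n_j}(k_j^\top q)$. Then

$$h=\sum_{i,n}\hat h_{i,n}\,v_i\,u_n(q),$$

with deterministic coefficients. The term $(i,n)$ belongs to the Hoeffding component $T=\{i\}\cup\operatorname{supp}n$. The next lemma shows that each token that matters appears with degree of order $\log N$.

**Lemma C.1.** *The following hold uniformly in $\beta$ and $d$.*

1. *For $L\ge1$, $\ \sum_{|n|>L}\hat h_{i,n}^2\le8\sqrt{\ell/L}$.*
2. *The terms with $n_j<\ell/3$ for some $j\in T$ have total squared coefficient $o(1)$.*

*Proof.* (1) We have $|\partial h/\partial g_i|\le2\beta w_i(1-w_i)=2\,\partial w_i/\partial g_i$. Gaussian integration by parts gives

$$\mathbb E|\nabla_gh|\le2\,\mathbb E\sum_ig_iw_i\le2\,\mathbb E\max_ig_i\le2\sqrt{2\ell}.$$

Let $g_\theta=g\cos\theta+g'\sin\theta$, where $g'$ is an independent copy of $g$. The derivative of this path is a standard Gaussian vector independent of $g_\theta$. Since $|h|\le1$,

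$$\sum_{i,n}\hat h_{i,n}^2\big(1-\cos^{|n|}\theta\big)=\tfrac12\mathbb E\big(h(g_\theta)-h(g)\big)^2\le\mathbb E|h(g_\theta)-h(g)|\le2\theta\sqrt{2\ell}.$$

Take $\theta=L^{-1/2}$ and use $\cos^L\theta\le e^{-1/2}$.

(2) Let $h^{-j}$ be attention with token $j$ deleted, and put $\Delta_j=h-h^{-j}=w_j(v_j-h^{-j})$. The functions $h$ and $\Delta_j$ have the same coefficients on terms with $j\in T$.

Gaussian hypercontractivity in one variable states that $\sum_a2^{-a}\langle F,H_a\rangle^2\le\|F\|_{3/2}^2$ (O'Donnell, 2014, Chapter 11). Apply it to $\Delta_j$ as a function of $g_j$. Since $|\Delta_j|\le2w_j$ and $w_j\le1$, the terms with $j\in T$ and $n_j<\ell/3$ have total mass at most

$$4\cdot2^{\ell/3}\,\mathbb E\big[(\mathbb E_{g_j}w_j)^{4/3}\big].$$

Now $\mathbb E_{g_j}w_j$ is the conditional probability that a fresh token rings before the other $N-1$. By Jensen's inequality, its second moment is at most the probability that two fresh tokens both do so. By exchangeability, that probability is $2/(N(N+1))$. Summing over $j$ gives the bound $O(2^{\ell/3}N^{-1/3})=o(1)$. ∎

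The functions $u_n$ are orthogonal when we average over the keys. We also need them to be nearly orthogonal as functions of $q$ alone.

**Lemma C.2.** *Fix $A\ge1$ and suppose $d/\ell\to\infty$. Let $n,n'$ index any collection of independent Gaussian keys. Assume $|n|,|n'|\le A\ell$, with every nonzero entry at least $\ell/12$. Then, uniformly in $n$ and $n'$,*

$$\mathbb E\langle u_n,u_{n'}\rangle_{L^2(q)}^2\le\begin{cases}N^{o(1)}&\text{always},\\ N^{-\omega(1)}&\text{if }\operatorname{supp}n\ne\operatorname{supp}n'.\end{cases}$$

*Proof.* Let $t=q^\top q'$ for independent uniform unit vectors. The expectation equals $\mathbb E_t\prod_j\Gamma_{n_j,n_j'}(t)$, where

$$\Gamma_{a,b}(t)=\mathbb E[H_a(g)H_b(g)H_a(g')H_b(g')]$$

for standard Gaussians $g,g'$ with correlation $t$. We have $\Gamma_{a,0}(t)=t^a$. The Hermite product formula $H_a^2=\sum_j\binom aj\binom{2j}j^{1/2}H_{2j}$ gives

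$$\Gamma_{a,a}(t)=\sum_j\binom aj^2\binom{2j}jt^{2j}\le(1+2|t|)^{2a}.$$

By Cauchy–Schwarz, $|\Gamma_{a,b}(t)|\le(1+2|t|)^{a+b}$.

On the sphere, $\mathbb Ee^{zt}\le e^{z^2/(2d)}$ and $\mathbb Et^{2j}\le(2j/d)^j$. The expectation is therefore at most

$$\mathbb Ee^{4A\ell|t|}\le2e^{8A^2\ell^2/d}=N^{o(1)}.$$

If the supports differ, one factor is $t^a$ with $a\ge\ell/12$. With $j=\lfloor\ell/24\rfloor$, the expectation is then at most $3^{2A\ell}(2j/d)^j=N^{-\omega(1)}$. ∎

Fix $A\ge1$. Call a term *regular* if $|n|\le A\ell$ and $n_j\ge\ell/3$ for all $j\in T$. A regular term has $T=\operatorname{supp}n$ and $|T|\le3A$. So there are $N^{O(1)}$ possible sets $T$, each with $N^{o(1)}$ regular terms.

Let $f_T$ be the regular part of $h_T$, and put $f=\sum_{|T|>r}f_T$. Symmetry among the tokens gives $\|f_T\|^2\le\binom N{|T|}^{-1}$. Together with Lemma C.1, this yields

$$\|f\|^2\ge\mathcal R_r-\frac8{\sqrt A}-o(1),\qquad \sum_{|T|>r}\|f_T\|^4=O(N^{-r-1}). \tag{17}$$

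### C.3 The Lower Bound in Theorem 3.3

We may assume $\|\hat f\|\le2$, since otherwise the error exceeds one. Use the pool of Appendix B.1 with $B=mN$, and put $Z=Z_f$. By (12),

$$\|Z\|^2=\langle Z,h\rangle=\|f\|^2-o(1).$$

The functions $\zeta_{T,a}$ are orthogonal for different $T$. For fixed $T$, their Gram matrix is $B^{-|T|}$ times an orthogonal projection. For each pool, as operators on $L^2(q)$, we therefore have

$$0\preceq Z^*Z\preceq\sum_{T,a}B^{-|T|}f_{T,a}\otimes f_{T,a}.$$

Consequently,

$$\|Z\|_{(4)}^4\le\sum_{T,a,T',a'}B^{-|T|-|T'|}\langle f_{T,a},f_{T',a'}\rangle_{L^2(q)}^2.$$

Expand into regular terms and apply Lemma C.2 to the pool keys. A diagonal inner product has second moment at most $N^{o(1)}\|f_T\|^4$. An off-diagonal one involves two different sets of keys, so its second moment is $N^{-\omega(1)}$. By (17),

$$\mathbb E\|Z\|_{(4)}^4\le N^{o(1)}(NB)^{-r-1}+N^{-\omega(1)}.$$

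Given the pool, $\hat f$ has rank at most $M=m(NB+1)^r=N^{O(1)}$. Lemma B.1 and Cauchy–Schwarz give

$$|\langle Z,\hat f\rangle|\le\big(M\,\mathbb E\|Z\|_{(4)}^4\big)^{1/4}\|\hat f\|=o(1),$$

uniformly over the dual models considered. Hence

$$\|h-\hat f\|^2\ge2\langle Z,h-\hat f\rangle-\|Z\|^2\ge\mathcal R_r-\frac8{\sqrt A}-o(1).$$

Let $N\to\infty$ and then $A\to\infty$. ∎

## D Extension to Two-Layer Networks

**Lower bound in Theorem 3.4.** Keep $A$ and $f$ from Appendix C.2, and assume $\|G\|\le2$. Since $\langle f,h\rangle=\|f\|^2$,

$$\|h-G\|^2\ge\|f\|^2-2\langle f,G\rangle.$$

By (17), it suffices to prove $\langle f,G\rangle=o(1)$ for each fixed $A$.

*Step 1: polynomial units.* Put $L=\lfloor A\ell\rfloor$. For each prompt, let $\bar G$ be the orthogonal projection of $G$ onto polynomials of degree at most $L$ on the sphere. Since $f$ is such a polynomial, $\langle f,G\rangle=\langle f,\bar G\rangle$. Also $\|\bar G\|\le2$.

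The projection commutes with orthogonal maps. So the projection of unit $l$ is invariant under all orthogonal maps that fix the row space of $U_l$ pointwise. Averaging over these maps expresses it as a polynomial in the component $q_\parallel$ in that space and in $|q_\perp|^2=1-|q_\parallel|^2$. It is therefore a polynomial of degree at most $L$ in $U_lq$.

*Step 2: the network has low rank.* Split the coordinates into two nearly equal halves, and write $q=(y\cos\theta,\ y'\sin\theta)$. The variables $\theta,y,y'$ are independent, and $y,y'$ are uniform on their unit spheres.

Fix $S$ and $\theta$. Expanding each unit into monomials in its $p$ linear forms of $y$ shows that $\bar G$, as a function of $(y,y')$, has rank at most

$$M\binom{L+p}p=MN^{o(1)}. \tag{18}$$

The last equality uses $p=o(\ell)$.

*Step 3: the target is close to an operator with small Schatten norm.* Write $k_j^\top q=g_j'\cos\theta+g_j''\sin\theta$, where $g_j'$ and $g_j''$ pair the two halves of $k_j$ with $y$ and $y'$. Expand $f$ using

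$$H_a(g'\cos\theta+g''\sin\theta)=\sum_{b=0}^a\binom ab^{1/2}\cos^b\theta\,\sin^{a-b}\theta\;H_b(g')H_{a-b}(g'').$$

Define $Z$ by keeping only the terms in which each key of degree $a$ has $a/4\le b\le3a/4$. Set $Z=0$ unless $\cos^2\theta\in[1/3,2/3]$.

The squared coefficients in this expansion are binomial probabilities. Each regular term has at most $3A$ keys, all of degree at least $\ell/3$, and $\cos^2\theta\to1/2$ in probability. Orthonormality over the keys and values therefore gives $\|f-Z\|=o(1)$.

For fixed $\theta$, write

$$Z=\sum_e\gamma_e\,v_{i(e)}\,u_e(y)\,u_e'(y').$$

The Hermite products $u_e$ and $u_e'$ have the same support $T(e)$, and both satisfy the hypotheses of Lemma C.2. Each $T$ has $N^{o(1)}$ terms, with $\sum_{T(e)=T}\gamma_e^2\le\|f_T\|^2$. Expanding the Schatten norm gives

$$\|Z\|_{(4)}^4\le\sum_{e_1,\dots,e_4}\Big|\gamma_{e_1}\gamma_{e_2}\gamma_{e_3}\gamma_{e_4}\langle u_{e_1},u_{e_2}\rangle\langle u'_{e_2},u'_{e_3}\rangle\langle u_{e_3},u_{e_4}\rangle\langle u'_{e_4},u'_{e_1}\rangle\Big|.$$

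The primed and unprimed factors use independent halves of the keys. By Cauchy–Schwarz and Lemma C.2, the product of the four inner products has expected absolute value at most $N^{o(1)}$ when all four supports agree, and $N^{-\omega(1)}$ otherwise. By (17), uniformly in $\theta$,

$$\mathbb E_S\|Z\|_{(4)}^4\le N^{o(1)}\sum_{|T|>r}\|f_T\|^4+N^{-\omega(1)}\le N^{-r-1+o(1)}.$$

Lemma B.1 and (18) now give

$$|\langle f,G\rangle|\le2\|f-Z\|+2\big(MN^{-r-1+o(1)}\big)^{1/4}=o(1).$$

**Upper bound in Theorem 3.4.** Keep the terms of $h$ with $|T|\le r$ and $|n|\le L=\lceil\ell^2\rceil$. By Lemma C.1, the error is $\mathcal R_r+o(1)$. The result is a sum of at most $N^r$ polynomials of degree at most $L$, each in $r$ of the variables $k_j^\top q$.

Replace each $k_j^\top q$ by $(e^{\eta k_j^\top q}-1)/\eta$. Each polynomial becomes a combination of at most $(L+1)^r$ functions $e^{z^\top q}$, where $z=\eta\sum_{j\in T}n_jk_j$ and $0\le n_j\le L$. For a fixed prompt, the replacement converges uniformly on the sphere as $\eta\to0$. Choose $\eta$ for each prompt so that it changes the output by at most $1/N$. ∎

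## E Details of Theorem 3.5

We use two published results. Write $\deg_\epsilon F$ for the least degree of a real polynomial that approximates a $\pm1$-valued Boolean function $F$ within $\epsilon$ at every point.

- **Approximate degree of OR** (Buhrman et al., 1999). For $2^{-t}\le\epsilon\le1/3$, we have $\deg_\epsilon\mathrm{OR}_t=\Theta(\sqrt{t\log(1/\epsilon)})$.
- **Pattern matrices** (Sherstov, 2011). Let $F:\{\pm1\}^t\to\{\pm1\}$. Form the matrix with rows $q\in\{\pm1\}^{t\times B}$, columns $(a,\sigma)\in[B]^t\times\{\pm1\}^t$, and entries $F((\sigma_iq_{i,a_i})_i)$. For $0\le\delta\le\epsilon<1$, every matrix within $\delta$ of it in each entry has rank at least $\big(\frac{\epsilon-\delta}{1+\delta}\big)^2B^{\deg_\epsilon F}$.

**Upper bound.** Symmetrizing and rescaling an approximation to OR gives a polynomial $p_1$ of degree $O(\sqrt{N\log(1/\epsilon)})$ with $p_1(0)=1$ and $|p_1(j)|\le\epsilon/2$ for integers $1\le j<N$. Let $C_n$ be the Chebyshev polynomial of degree $n=\lceil\sqrt N\rceil$, and put

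$$p_2(j)=\Big(\frac{1-C_n(1-2j/N)}{2n^2j/N}\Big)^2.$$

This is a polynomial with $p_2(0)=1$ and $|p_2(j)|\le j^{-2}$ for $1\le j<N$. Thus $p=p_1p_2$ satisfies $p(0)=1$ and $\sum_{j=1}^{N-1}|p(j)|\le\epsilon$.

Use the clocks of Appendix A, and let $R_i$ count those that ring before clock $i$. Define

$$\hat f=\mathbb E\Big[\sum_iv_i\,p(R_i)\,\Big|\,S,q\Big].$$

The $R_i$ form a permutation of $0,\dots,N-1$, so $|h-\hat f|\le\epsilon\max_i|v_i|$.

With $r=1+\deg p$, expand $p(R)=\sum_{j=1}^ra_j\binom{N-1-R}{j-1}$. At $R=R_i$, this binomial coefficient counts the sets of size $j$ in which $i$ rings first. Hence

$$\hat f=\sum_{1\le|T|\le r}a_{|T|}\sum_{i\in T}v_i\,\frac{e^{s_i}}{\sum_{j\in T}e^{s_j}},$$

which has order $r$ and multiplicity at most $N$.

**Lower bound.** Put $t=N-1$ and $\beta=\log(2N/\epsilon)$, and take queries $q\in\{\pm1\}^{t\times N}$. For $i\le t$, token $i$ has key $\sigma_i\mathbf e_{i,a_i}$ and value $1$. The last token has key $0$ and value $-1$.

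If some $\sigma_iq_{i,a_i}$ equals $1$, then $h\ge1-\epsilon$. Otherwise $h\le-1+\epsilon$. A dual model with uniform error $\epsilon$ is therefore within $2\epsilon$ of the pattern matrix of $\mathrm{OR}_t$ with $B=N$.

Each position has at most $2N$ possible tokens, so (3) has rank at most $m(2N^2+1)^r$. Consequently,

$$m(2N^2+1)^r\ge(\epsilon/2)^2\,N^{\deg_{3\epsilon}\mathrm{OR}_t}.$$

Take logarithms. Both $\log m$ and $\log(1/\epsilon)$ are $o(\log N\cdot\deg_{3\epsilon}\mathrm{OR}_t)$, so $r=\Omega(\sqrt{N\log(1/\epsilon)})$. ∎
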